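\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\ve}{\varepsilon}
\newcommand{\xd}{x^\dagger}
\newcommand{\xin}{x_{\mathrm{init}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{The Exact Rate per Denoiser Call of Plug-and-Play Reconstruction\\ with Non-Convex Projection Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much one denoiser call can achieve in a linear inverse problem, when the denoiser is a black-box projection onto an arbitrary closed set containing the ground truth. The operator has restricted strong convexity $\mu$ on combinations of $k$ model directions, and smoothness $L$, either global or restricted to any finite order. For noiseless data we show that the optimal dimension-free worst-case rate per call is the smallest root $\rho\in(0,1)$ of
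$L/\mu=(1+\Lambda(\rho))/(1+\lambda(\rho))$, or $1$ if there is no root. Here $\Lambda$ and $\lambda$ are extreme Rayleigh quotients of the Toeplitz matrix $(\rho^{|i-j|})$, selected by the two conditions. The lower bound covers all randomized algorithms with unlimited access to the operator. An explicit multi-step scheme attains it with one gradient per call, and is stable under bounded denoiser, sketching and measurement errors. Under the assumptions for which Tang, Xu, Mukherjee and Sch\"onlieb give the rate $2(1-\mu/L)$, the minimax relative error after $N$ exact calls is precisely $\min\{1,L/\mu-1\}^N$. Hence no scheme can skip more than half of the calls and keep their guarantee. We also obtain the optimal rate for black-box unions of subspaces under a restricted isometry property of any order.
\end{abstract}

\section{Introduction}

Plug-and-play (PnP) methods \cite{venkat} reconstruct an image by alternating between the measurement operator and a denoiser. When the denoiser is a large network, the number of calls to it can determine the running time. Tang, Xu, Mukherjee and Sch\"onlieb \cite{tang} address both costs. They sketch the operator, and they introduce Lazy-PnP, which calls the denoiser only with some probability. In their experiments, $50\%$ to $80\%$ of the calls can be omitted without slowing convergence.

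Their theory treats the denoiser as an approximate projection onto a closed set $\M$. For non-convex $\M$, their bound for the non-lazy scheme contracts by $2(1-\mu/L)$ per iteration, where $\mu$ is a restricted eigenvalue and $L$ is a global smoothness constant. Their lower bound concerns convex $\M$, one algorithm and one step size, and it involves a different, restricted smoothness constant. This leaves two questions. What is the best rate per denoiser call, over all ways of skipping, relaxing or accelerating? And how does it depend on the directions in which $\mu$ and $L$ are measured?

We answer both exactly, for a hierarchy of conditions that includes both smoothness constants of \cite{tang} and the restricted isometry conditions of compressed sensing.

\subsection{Contributions of this work}

Throughout, $\kappa=L/\mu>1$. All optimality statements concern noiseless data, an exact black-box projection, and the worst case over dimensions and model sets.

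\begin{itemize}
\item \textbf{An optimal multi-step PnP scheme.}
For each pair of conditions in the hierarchy we define a number $\rho$ by a scalar equation. When $\rho<1$, we give a stationary scheme with error $O(\rho^N)$ after $N$ calls (Theorem~\ref{thm:upper}). With global smoothness and a restricted eigenvalue of order $k$, it converges on every closed set for all $\kappa<k+1$. The bound of \cite{tang} needs $\kappa<2$.

\item \textbf{A matching lower bound for all algorithms.}
No randomized algorithm with $N$ calls has worst-case relative error below $\rho^N$, even with unlimited computation on the operator (Theorem~\ref{thm:lower}). The two bounds have the same base $\rho$, with no loss in the exponent.

\item \textbf{The limit of lazy denoising.}
Under the assumptions of \cite{tang}, the minimax error equals $\min\{1,\kappa-1\}^N$ for every $N$ (Theorem~\ref{thm:exact}). Their rate can therefore be improved, but the improvement saves less than half of the calls. Their rate is exactly optimal if smoothness is assumed only on combinations of two model directions.

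\item \textbf{The optimal rate for model-based compressed sensing.}
The same equation gives the optimal rate over unions of subspaces under a restricted isometry property of any order (Theorem~\ref{thm:rip}).
\end{itemize}

\section{Background}

\subsection{Linear Inverse Problems and Plug-and-Play}

We observe $b=A\xd+w$, with $A\in\R^{n\times d}$, ground truth $\xd$ and noise $w$. Norms are Euclidean or spectral. Put
\[
H=\tfrac1nA^TA,\qquad f(x)=\tfrac1{2n}\|Ax-b\|^2,\qquad
\nabla f(x)=H(x-\xd)-\tfrac1nA^Tw .
\]
PnP proximal gradient descent (PnP-PGD) iterates $x_{j+1}=\D(x_j-\eta\nabla f(x_j))$ with a denoiser $\D$. The schemes of \cite{tang} replace the gradient by a sketched minibatch estimate, and skip $\D$ using the control variate of ProxSkip \cite{proxskip}.

\subsection{Earlier Recovery Guarantees}

\subsubsection{Upper bounds}

When $\D$ is a projection, PnP-PGD is projected gradient descent. It has been analyzed for structured sparsity \cite{baraniuk}, unions of subspaces \cite{blumensath} and generative models \cite{shah}. If $\mu$ and $L$ bound $H$ on differences of model points, a classical argument contracts $f$ by $\kappa-1$ per step \cite{garg,shah}. This is the rate $\sqrt{\kappa-1}$ in distance.

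Oymak, Recht and Soltanolkotabi \cite[Theorem 1.2]{oymak} prove the rate $2\sup u^T(I-\eta H)v$ for non-convex sets, with $u,v$ ranging over the descent cone intersected with the unit ball. This is the origin of the factor $2$ in \cite{tang}. Better guarantees are available with more structure, such as bounded local concavity \cite{barber} or the freedom to threshold at a larger sparsity level \cite{jain,axiotis}. Momentum for hard thresholding is studied in \cite{khanna}. Our scheme uses only the projection onto $\M$ itself.

\subsubsection{Lower bounds and optimal methods}

The lower bounds of \cite{oymak,tang} concern particular gradient iterations. The negative result of \cite{hegde} concerns model-based hard thresholding with an approximate projection. Liu and Barber \cite{liu} and Traonmilin, Aujol and Guennec \cite{traonmilin} optimize the thresholding or projection map inside a gradient iteration. We fix that map and optimize over all algorithms that call it. We are not aware of an earlier publication of the exact rates for this problem.

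We borrow two general techniques. The upper bound sums weighted quadratic inequalities, in the spirit of \cite{lessard}. The lower bound uses a randomly rotated instance that reveals its directions in sequence \cite{woodworth,carmon}. For smooth strongly convex minimization, exactly matching rates are given by \cite{vanscoy,drori}.

\section{A Multi-Step Plug-and-Play Framework}

\subsection{Restricted Directions and the Rate Equation}

For $\xd\in\M$ and $j\ge1$, define
\[
\Sc_j=\Big\{\sum_{i=1}^jc_i(x_i-\xd)\Big\},\qquad
\T_j=\Big\{\sum_{i=1}^jc_i(x_i-x_0)\Big\},
\]
where $x_0,\dots,x_j$ range over $\M$ and the $c_i$ over $\R$. Then
$\Sc_1\subseteq\T_1\subseteq\Sc_2\subseteq\T_2\subseteq\dots\subseteq\R^d$,
and $\Sc_1$ is the descent cone of \cite{tang} together with its negative. We will bound $H$ below by $\mu$ on $\Sc_k$, and above by $L$ on one set $\V$ of this chain.

For $r\in[0,1]$, let $K_j(r)$ be the $j\times j$ Kac--Murdock--Szeg\H{o} matrix \cite{kms}, with entries $r^{|i-i'|}$. Put
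\[
\lambda^{\rm sec}_j(r)=\frac{1-r^2}{1+r^2+2r\cos\frac{\pi}{j+1}},\qquad
\Lambda(r)=\lambda_{\max}(K_k(r)),\qquad
\lambda(r)=\begin{cases}
\lambda_{\min}(K_\ell(r)),&\V=\Sc_\ell,\\
\lambda^{\rm sec}_\ell(r),&\V=\T_\ell,\\
\frac{1-r}{1+r},&\V=\R^d .
\end{cases}
\]
The rate $\rho$ is the smallest root in $(0,1)$ of
\begin{equation}\label{eq:rate}
F(r):=\frac{1+\Lambda(r)}{1+\lambda(r)}=\kappa ,
\end{equation}
and $\rho=1$ if there is none. Since $F$ is continuous and $F(0)=1$, we have $F(r)<\kappa$ for all $r<\rho$. If $\V\ne\Sc_1$, then $F(r)<F(1)=k+1$ for $r<1$, so $\rho<1$ exactly when $\kappa<k+1$.

\subsection{Algorithmic Framework}

Suppose $\rho<1$. Let $\phi$ be a unit eigenvector of $K_k(\rho)$ for its largest eigenvalue. If $\V=\Sc_\ell$, let $\psi$ be a unit eigenvector of $K_\ell(\rho)$ for its smallest eigenvalue. If $\V=\T_\ell$, let $\psi$ be the unit vector with
\begin{equation}\label{eq:psi}
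\psi_i\ \propto\ (-1)^i\Big(\sin\frac{i\pi}{\ell+1}+\rho\sin\frac{(i+1)\pi}{\ell+1}\Big),\qquad i=0,\dots,\ell .
\end{equation}
We index $\phi$ and $\psi$ from $0$ and extend them by zeros. For $i\ge1$, set
\[
a_i^-=\rho^i\sum_{s\ge0}\phi_s\phi_{s+i},\qquad
a_i^+=\begin{cases}\rho^i\sum_{s\ge0}\psi_s\psi_{s+i},&\V=\Sc_\ell\text{ or }\T_\ell,\\ (-\rho)^i,&\V=\R^d,\end{cases}
\]
\begin{equation}\label{eq:coef}
\theta_i=\frac{\mu a_i^--La_i^+}{L-\mu},\qquad \eta_i=\frac{a_i^--a_i^+}{L-\mu}.
\end{equation}
Algorithm~\ref{alg} uses the $\theta_i$ as mixing weights and the $\eta_i$ as step sizes. Equation \eqref{eq:rate} is exactly the condition $\sum_i\theta_i=1$.

\begin{algorithm}[h]
\caption{--- Multi-Step Plug-and-Play}\label{alg}
\begin{algorithmic}
\State \textbf{Initialization:} $x_0=\D(\xin)$, an estimate $G_0$ of $\nabla f(x_0)$, and $(x_j,G_j)=(x_0,G_0)$ for $j<0$
\For{$j=1$ \textbf{to} $N$}
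\State $z_j=\sum_{i\ge1}(\theta_ix_{j-i}-\eta_iG_{j-i})$
\State $x_j=\D(z_j)$
\State Compute an estimate $G_j$ of $\nabla f(x_j)$
\EndFor
\State Output $x_N$
\end{algorithmic}
\end{algorithm}

\paragraph{Remark regarding memory.}
For restricted smoothness the sum has at most $\max\{k-1,\ell\}$ terms. For $\V=\R^d$ its infinite part is $Y_j/(L-\mu)$, where $Y_j=\sum_{i\ge1}(-\rho)^i(G_{j-i}-Lx_{j-i})$. This needs one stored image, since $Y_{j+1}=-\rho(Y_j+G_j-Lx_j)$.

\subsection{Over-Relaxed PnP}

For $k=1$, $\V=\R^d$ and $\kappa<2$, a simpler scheme also has the best constant. Starting from $y_0=\xin$, iterate
\begin{equation}\label{eq:over}
x_j=\D\big(y_{j-1}-\tfrac1L\nabla f(y_{j-1})\big),\qquad y_j=y_{j-1}+\kappa(x_j-y_{j-1}),
\end{equation}
and output $y_N-\frac1L\nabla f(y_N)$.

\section{Theoretical Analysis}

\subsection{General Assumptions}

Fix $0<\mu<L$, a finite order $k\ge1$, and the position of $\V$ in the chain.

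\medskip\noindent\textbf{A.1 (Approximate projection).}
For every $z$, $\|\D(z)-P_\M(z)\|\le\ve_0$, where $P_\M(z)$ is a point of $\M$ nearest to $z$.

\medskip\noindent\textbf{A.2 (Model).}
The set $\M\subseteq\R^d$ is closed and contains $\xd$.

\medskip\noindent\textbf{A.3 (Restricted eigenvalues).}
$v^THv\ge\mu\|v\|^2$ for all $v\in\Sc_k$, and $v^THv\le L\|v\|^2$ for all $v\in\V$.

\medskip
The first two assumptions are those of \cite{tang}. Their constant $\mu_c$ corresponds to $k=1$. Their $L_c$ corresponds to $\V=\Sc_1$, and their $L_s$ to $\V=\R^d$. They impose smoothness on each minibatch, which implies our condition by averaging. Conversely, stacking copies of one operator makes every minibatch have the same $H$. So this difference does not affect the number of denoiser calls needed.

An \emph{$N$-call algorithm} receives $A$, $b$, $\xin$ and the parameters of A.3. It evaluates $\D$ at no more than $N$ adaptively chosen points, and outputs any $\hat x\in\R^d$. It may use randomness and unlimited computation, but has no other access to $\M$. This covers sketched, lazy and equivariant PnP schemes built from $\D$. Define
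\[
\mathcal E_N=\inf_{N\text{-call algorithms}}\ \sup\ \E\|\hat x-\xd\| ,
\]
where the supremum is over all dimensions and all instances of A.1--A.3 with $\ve_0=0$, $w=0$ and $\|\xin-\xd\|\le1$.

\subsection{Estimation Error Bounds}

Let $\phi_*$ and $\psi_*$ be the last entries of $\phi$ and $\psi$ before extension by zeros. They are nonzero, by Lemma~\ref{lem}(d) and \eqref{eq:psi}. For $\V=\R^d$ put $\psi_*=\frac12$. Set $\Gamma=\phi_*^{-2}+\psi_*^{-2}$.

\begin{theorem}[Upper bound]\label{thm:upper}
Assume A.1--A.3, $\rho<1$, and $\|G_j-\nabla f(x_j)\|\le\ve_1$ for all $j$. Algorithm~\ref{alg}, which makes $N+1$ denoiser calls, satisfies
\[
\|x_N-\xd\|\le\frac{2\sqrt\Gamma}{1-\rho}\,\rho^N\|\xin-\xd\|+\frac{2\Gamma\ve}{1-\rho}+\ve_0 ,
\]
where
\[
\ve=\ve_0\sum_i|\theta_i|+\big(\|H\|\ve_0+\ve_1+\delta\big)\sum_i|\eta_i|,\qquad
\delta=\sup_{v\in\Sc_1,\ \|v\|\le1}\tfrac1n v^TA^Tw .
\]
\end{theorem}

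Thus bounded errors produce an error floor and leave the rate unchanged. We do not claim that this floor is optimal. The next theorem shows that the rate is.

\begin{theorem}[Lower bound]\label{thm:lower}
For every $N\ge1$ and $\zeta\in(0,1)$ there are a dimension $d$, a matrix $A$, and a distribution over instances of A.1--A.3 with this matrix, with the following properties. Each instance has finite $\M$, $\ve_0=0$, $w=0$, $\xin=0$ and $\|\xd\|=1$. Every $N$-call algorithm satisfies
\[
\Pr\big(\|\hat x-\xd\|\ge(1-\zeta)\rho^N\big)\ge1-\zeta .
\]
\end{theorem}

Letting $\zeta\to0$, we get $\mathcal E_N=1$ when $\rho=1$, and otherwise
\begin{equation}\label{eq:both}
\rho^N\le\mathcal E_N\le\frac{2\sqrt\Gamma}{\rho(1-\rho)}\,\rho^N\qquad(N\ge1).
\end{equation}
In the setting of \cite[Theorem 1]{tang}, the left inequality is an equality.

\begin{theorem}[Exact minimax error]\label{thm:exact}
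If $k=1$ and $\V=\R^d$, then $\mathcal E_N=\min\{1,\kappa-1\}^N$ for all $N\ge1$. For $\kappa<2$ this value is attained by \eqref{eq:over}.
\end{theorem}

\subsection{Unions of Subspaces}

In model-based compressed sensing, $\M$ is a closed union of linear subspaces. The restricted isometry property of order $t$ reads
\begin{equation}\label{eq:rip}
(1-\delta_t)\|v\|^2\le v^THv\le(1+\delta_t)\|v\|^2\quad\text{for all } v=x_1+\dots+x_t,\ x_i\in\M .
\end{equation}
Define $\mathcal E_N^{\rm RIP}$ like $\mathcal E_N$, with the supremum over such models and operators.

\begin{theorem}[Optimal rate under restricted isometry]\label{thm:rip}
Let $t\ge2$ and $0<\delta_t<1$. Let $\rho$ be the rate for $k=t-1$, $\V=\T_{t-1}$, $\mu=1-\delta_t$ and $L=1+\delta_t$. Then
$\lim_{N\to\infty}(\mathcal E_N^{\rm RIP})^{1/N}=\rho$.
The lower bound already holds for finite unions of lines.
\end{theorem}

In particular, the optimal rate is below $1$ exactly when $\delta_t<(t-1)/(t+1)$. A specific model, such as the sparse vectors, can of course be easier than the worst case. All proofs are in the appendix.

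\section{Worked Examples}

\subsection{Rates in Closed Form}

The eigenvalues of $K_2(r)$ are $1\pm r$, which gives Table~\ref{tab}. In the three PnP-PGD rows, the upper bounds follow from the known arguments of \cite{garg,shah,oymak}. Theorem~\ref{thm:lower} shows that no algorithm improves those rates. The first row shows that, for non-convex sets, the constants $\mu_c$ and $L_c$ of \cite{tang} alone guarantee no progress, however close their ratio is to $1$.

\begin{table}[h]
\centering
\caption{Optimal rates per denoiser call. A value above $1$ is to be replaced by $1$.}\label{tab}
\medskip
\begin{tabular}{cclcl}
\hline
$k$&$\V$&$\rho$&$\rho<1$ when&Optimal scheme\\
\hline
1&$\Sc_1$&$1$&never&output $\xin$\\
1&$\T_1$&$\sqrt{\kappa-1}$&$\kappa<2$&PnP-PGD, step $1/L$\\
1&$\Sc_2$&$2(1-1/\kappa)$&$\kappa<2$&PnP-PGD, step $1/L$\\
1&$\R^d$&$\kappa-1$&$\kappa<2$&over-relaxed PnP \eqref{eq:over}\\
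2&$\Sc_2$&$2(\kappa-1)/(\kappa+1)$&$\kappa<3$&PnP-PGD, step $2/(L+\mu)$\\
2&$\T_2$&$(\sqrt{4\kappa-3}-1)/2$&$\kappa<3$&Algorithm~\ref{alg}\\
2&$\R^d$&$(\sqrt{8\kappa+1}-3)/2$&$\kappa<3$&Algorithm~\ref{alg}\\
\hline
\end{tabular}
\end{table}

\subsection{How Many Calls Can Be Skipped}

Take $k=1$, $\V=\R^d$ and $1<\kappa<2$. The noiseless guarantee of \cite{tang} after $N$ iterations is $\alpha^N$, with $\alpha=2(1-1/\kappa)$. Since $4(\kappa-1)<\kappa^2$, we have
\[
\alpha^2<\kappa-1<\alpha .
\]
By Theorem~\ref{thm:exact}, the least number of calls that guarantees error $\alpha^N$ is
\[
\Big\lceil N\,\frac{\log\alpha}{\log(\kappa-1)}\Big\rceil>\frac N2 .
\]
The ratio of logarithms tends to $\frac12$ as $\kappa\to2$, and to $1$ as $\kappa\to1$.

Now suppose Lazy-PnP calls the denoiser with probability $p<\frac12$, and fix $p'\in(p,\frac12)$. With probability tending to $1$, it makes at most $p'N$ calls in $N$ iterations. Apply Theorem~\ref{thm:lower}, with $\zeta=\frac14$, to the scheme stopped when it would exceed this budget. For large $N$, the worst-case expected error is at least $\frac38\alpha^{2p'N}$. So the rate $\alpha$ per iteration is lost, whatever the step sizes. The larger savings observed in \cite{tang} therefore cannot be guaranteed from these assumptions alone.

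\subsection{High Orders}

Row sums give $\Lambda(r)\le\frac{1+r}{1-r}$, and Lemma~\ref{lem}(b) gives $\lambda(r)\ge\frac{1-r}{1+r}$. Hence $F(r)\le\frac{1+r}{1-r}$, and
\[
\rho\ge\frac{\kappa-1}{\kappa+1}\qquad\text{for every $k$ and $\V$.}
\]
Testing $K_k(r)$ on the constant vector shows that $\Lambda(r)\to\frac{1+r}{1-r}$ as $k\to\infty$. So for $\V=\R^d$ the optimal rate tends to $\frac{\kappa-1}{\kappa+1}$, the rate of unaccelerated gradient descent. For convex $\M$ and global smoothness, restarted acceleration needs only $O(\sqrt\kappa)$ projections to halve the error \cite{necoara}. No restricted eigenvalue condition of finite order gives this speed-up for arbitrary closed sets.

\section{Conclusion}

When the denoiser is a black-box projection, a single Toeplitz eigenvalue equation gives the best worst-case rate per call, and the corresponding extremal vectors give an optimal scheme. This settles how far the non-convex rate of \cite{tang} can be improved, and how much lazy denoising can save under its assumptions. The scheme requires the parameters of A.3, and we have not tested it with learned denoisers. The hard instances have a dimension that grows rapidly with $N$. We have not determined the optimal rates in fixed dimension.

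\section{Appendix}

\subsection{A Lemma on Toeplitz Forms}

Fix $0<r<1$, let $K=K_N(r)$, and write $\mathcal R(c)=c^TKc/\|c\|^2$ for $c\ne0$. A vector is \emph{$j$-sparse} if it has at most $j$ nonzero entries. Call $c$ a \emph{$j$-secant} if it is $j$-sparse, or if it is $(j+1)$-sparse and $\sum_ic_ir^{-i}=0$.

\begin{lemma}\label{lem}
\begin{enumerate}
\item[(a)] If $c$ is $j$-sparse, then $\lambda_{\min}(K_j(r))\le\mathcal R(c)\le\lambda_{\max}(K_j(r))$.
\item[(b)] If $c$ is a $j$-secant, then $\lambda_j^{\rm sec}(r)\le\mathcal R(c)\le\lambda_{\max}(K_j(r))$.
\item[(c)] The vector \eqref{eq:psi} satisfies $\sum_i\psi_i\rho^i=0$ and $\psi^TK_{\ell+1}(\rho)\psi=\lambda_\ell^{\rm sec}(\rho)$.
\item[(d)] Every eigenvector of $K_j(r)$ has a nonzero last entry.
\end{enumerate}
\end{lemma}

\begin{proof}
The intervals in (a) and (b) grow with $j$, so we may take $j$ as small as the support of $c$ allows.

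(a) The kernel $r^{|i-i'|}$ on $\mathbb Z$ is positive semidefinite, because its Fourier series is the Poisson kernel. Let the support be $n_1<\dots<n_j$. The sequence $n_a-a$ is nondecreasing, so
\[
r^{|n_a-n_{a'}|}=r^{|a-a'|}\,r^{|(n_a-a)-(n_{a'}-a')|}.
\]
The principal submatrix of $K$ on the support is therefore the entrywise product of $K_j(r)$ with a positive semidefinite matrix of unit diagonal. Apply the Schur product theorem to $K_j(r)-\lambda_{\min}I$ and to $\lambda_{\max}I-K_j(r)$.

(b) Let $\mathbf 1_i$ denote the $i$-th coordinate vector. Suppose first that $c$ has support $n_0<\dots<n_j$ and $\sum_ic_ir^{-i}=0$. Then $(Kc)_{n_j}=0$. So the $j$-sparse vector $\tilde c=c-c_{n_j}\mathbf 1_{n_j}$ has $\tilde c^TK\tilde c=c^TKc+c_{n_j}^2$ and $\|\tilde c\|\le\|c\|$. The upper bound follows from (a).

For the lower bound, put $r_a=r^{n_a-n_{a-1}}\le r$ and
\[
b_a=(\mathbf 1_{n_{a-1}}-r_a\mathbf 1_{n_a})/\sqrt{1-r_a^2},\qquad a=1,\dots,j .
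\]
These vectors form a basis of the vectors on this support that satisfy the linear constraint. We have $b_a^TKb_a=1$, and $(Kb_a)_i=0$ for $i\ge n_a$, so the basis is $K$-orthonormal. Its Euclidean Gram matrix $B$ is tridiagonal, with
\[
B_{aa}=\frac{1+r_a^2}{1-r_a^2},\qquad B_{a,a+1}=-\frac{r_a}{\sqrt{(1-r_a^2)(1-r_{a+1}^2)}} .
\]
The absolute values of these entries are nondecreasing in each $r_a$. Hence $\lambda_{\max}(B)$ is at most the top eigenvalue of the tridiagonal Toeplitz matrix of absolute values with all $r_a=r$. That eigenvalue is $1/\lambda^{\rm sec}_j(r)$, and $\mathcal R(c)\ge1/\lambda_{\max}(B)$.

If instead $c$ is $j$-sparse with support $n_0<\dots<n_{j-1}$, the upper bound is (a). For the lower bound use the same argument with $r_j=0$ and $b_j=\mathbf 1_{n_{j-1}}$.

(c) Take $r=\rho$, $j=\ell$ and consecutive indices in (b). The top eigenvector of $B$ is $\chi_a=(-1)^a\sin\frac{a\pi}{\ell+1}$, so $c=\sum_a\chi_ab_a$ attains the lower bound. Reversing the entries of $c$ preserves $\mathcal R$, turns the constraint into $\sum_i\psi_i\rho^i=0$, and gives a multiple of \eqref{eq:psi}.

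(d) The inverse of $K_j(r)$ is tridiagonal with off-diagonal entries $-r/(1-r^2)\ne0$. If the last entry of an eigenvector vanished, back substitution would make every entry vanish.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

Put $z_j=\xin$ for $j\le0$. For all $j$, let $\bar x_j=P_\M(z_j)$ and $e_j=\bar x_j-\xd$. Since $\|\bar x_j-z_j\|\le\|\xd-z_j\|$,
\begin{equation}\label{eq:proj}
\|e_j\|^2\le2\langle e_j,z_j-\xd\rangle .
\end{equation}
In particular $\|e_0\|\le2\|\xin-\xd\|$, which covers $N=0$. Define
\[
H_-=\frac{H-\mu I}{L-\mu},\qquad H_+=\frac{LI-H}{L-\mu},\qquad Q_\pm(v)=v^TH_\pm v .
\]
Then $Q_-(v)+Q_+(v)=\|v\|^2$. By A.3, $Q_-\ge0$ on $\Sc_k$ and $Q_+\ge0$ on $\V$.

\paragraph{Step 1: the denoiser input.}
We have $1+2\sum_ia_i^-=\phi^TK_k(\rho)\phi=\Lambda(\rho)$. Likewise $1+2\sum_ia_i^+=\lambda(\rho)$ in all three cases, using Lemma~\ref{lem}(c) for $\T_\ell$ and a geometric series for $\R^d$. By \eqref{eq:rate},
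\[
(L-\mu)\sum_i\theta_i=L-\mu+\tfrac12\big[\mu(1+\Lambda(\rho))-L(1+\lambda(\rho))\big]=L-\mu .
\]
So $\sum_i\theta_i=1$. Also $\theta_iI-\eta_iH=-(a_i^-H_-+a_i^+H_+)$ by \eqref{eq:coef}. Therefore, for $j\ge1$,
\begin{equation}\label{eq:input}
z_j-\xd=-\sum_{i\ge1}(a_i^-H_-+a_i^+H_+)e_{j-i}+o_j ,
\end{equation}
with the perturbation
\[
o_j=\sum_{i\ge1}\Big[(\theta_iI-\eta_iH)(x_{j-i}-\bar x_{j-i})-\eta_i\big(G_{j-i}-\nabla f(x_{j-i})\big)+\tfrac{\eta_i}nA^Tw\Big].
\]
As $e_j\in\Sc_1$, we have $\langle e_j,o_j\rangle\le\ve\|e_j\|$.

\paragraph{Step 2: a Lyapunov function.}
For $s\ge0$ let
\[
q_{j,s}=\sum_{i\ge0}\phi_{s+i}\rho^ie_{j-i}\in\Sc_k,\qquad U_j^-=\sum_{s\ge0}Q_-(q_{j,s}).
\]
Every term of $U_j^-$ is nonnegative. Expand $q_{j,s}=\phi_se_j+\rho q_{j-1,s+1}$, sum over $s$, and add the nonnegative term $\rho^2Q_-(q_{j-1,0})$. This gives the case with minus signs of
\begin{equation}\label{eq:U}
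U_j^\pm\le\rho^2U_{j-1}^\pm+Q_\pm(e_j)+2\Big\langle e_j,H_\pm\sum_{i\ge1}a_i^\pm e_{j-i}\Big\rangle .
\end{equation}

For $\V=\Sc_\ell$ or $\T_\ell$, define $U_j^+$ in the same way from $\psi$ and $Q_+$. The same proof applies once the vectors $\sum_i\psi_{s+i}\rho^ie_{j-i}$ lie in $\V$. This is clear for $\Sc_\ell$. For $\T_\ell$, the vectors with $s\ge1$ lie in $\Sc_\ell\subseteq\T_\ell$. The vector with $s=0$ has $\ell+1$ coefficients that sum to zero by Lemma~\ref{lem}(c), so it lies in $\T_\ell$ too.

For $\V=\R^d$, let $q_j=\sum_{i\ge0}(-\rho)^ie_{j-i}=e_j-\rho q_{j-1}$ and $U_j^+=Q_+(q_j)$. Then \eqref{eq:U} holds with equality.

Put $W_j=(U_j^-+U_j^+)^{1/2}$. Adding the two cases of \eqref{eq:U}, and using \eqref{eq:input} and \eqref{eq:proj}, we get
\begin{equation}\label{eq:W}
W_j^2\le\rho^2W_{j-1}^2+\|e_j\|^2-2\langle e_j,z_j-\xd-o_j\rangle\le\rho^2W_{j-1}^2+2\ve\|e_j\| .
\end{equation}

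\paragraph{Step 3: comparison with the error.}
Let $m_j=\max\{W_j,\rho W_{j-1}\}$. The term of $U_j^-$ with $s=k-1$ is $\phi_*^2Q_-(e_j)$, so $Q_-(e_j)\le\phi_*^{-2}m_j^2$. In the same way $Q_+(e_j)\le\psi_*^{-2}m_j^2$ for restricted smoothness. For $\V=\R^d$, the function $\sqrt{Q_+}$ is a seminorm and $e_j=q_j+\rho q_{j-1}$, so $Q_+(e_j)\le4m_j^2$. In all cases $\|e_j\|\le\sqrt\Gamma\,m_j$.

Now \eqref{eq:W} gives $m_j^2\le\rho^2W_{j-1}^2+2\ve\sqrt\Gamma\,m_j$. Since $\rho W_{j-1}\le m_j$,
\[
W_j\le m_j\le\rho W_{j-1}+2\ve\sqrt\Gamma,\qquad\text{and so}\qquad
\|e_N\|\le\sqrt\Gamma\rho^NW_0+\frac{2\Gamma\ve}{1-\rho}.
\]
It remains to bound $W_0$. The history is constant, so the triangle inequality in $\ell_2$ gives
\[
U_0^-=Q_-(e_0)\sum_s\Big(\sum_i\phi_{s+i}\rho^i\Big)^2\le\frac{Q_-(e_0)}{(1-\rho)^2}.
\]
The analogous bound holds for $U_0^+$, with $q_0=e_0/(1+\rho)$ in the global case. Hence $W_0\le\|e_0\|/(1-\rho)$. Finally, $\|x_N-\xd\|\le\|e_N\|+\ve_0$. \qed

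\subsection{Proof of Theorem \ref{thm:lower}}

Fix $0<r<\rho$, so that $F(r)<\kappa$. The model has two parts. The \emph{core} is a chain of points that approach $\xd$ at rate $r$ and are revealed one at a time. The \emph{shield} is a fixed set that intercepts queries large enough to detect later points of the chain.

Write $\Q(v)=v^THv/\|v\|^2$. Say that a model has \emph{slack} $\xi$ if $\Q\ge\mu+\xi$ on $\T_k\setminus\{0\}$ and $\Q\le L-\xi$ on $\V\setminus\{0\}$. Any slack $\xi\ge0$ implies A.3. We will use the estimate
\begin{equation}\label{eq:pert}
\|v-v'\|\le\epsilon\|v'\|,\quad v'\ne0,\quad \epsilon<1\quad\Longrightarrow\quad|\Q(v)-\Q(v')|\le4\epsilon\|H\| ,
\end{equation}
which holds because the normalized vectors differ by at most $2\epsilon$.

\paragraph{Step 1: the core.}
Since $F(r)<\kappa$, we can choose $\nu_1$ with
\begin{equation}\label{eq:nu}
\mu(1+\Lambda(r))<\frac{2\nu_1}{1+r}<L(1+\lambda(r)).
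\end{equation}
Let $\nu_2=(\mu+L)/2$. Take an orthogonal decomposition $\R^d=E_0\oplus E_1\oplus E_2$ with $\dim E_0=\dim E_1=d_0>N$. The space $E_2$ is specified in Step 2. Let $H$ act on the three spaces as $0$, $\nu_1$ and $\nu_2$, and fix $A$ with $A^TA/n=H$. Put $E=E_0\oplus E_1$, and let $y_E$ denote the component of $y$ in $E$.

Draw independent uniformly random orthonormal families $g_1,\dots,g_{N+1}\in E_0$ and $u_1,\dots,u_N\in E_1$. Define unit vectors by
\[
h_{N+1}=g_{N+1},\qquad h_j=\sqrt{1-r^2}\,g_j+rh_{j+1},\qquad \xd=h_1 .
\]
Then $b=A\xd=0$ for every draw. The vector $\xd-r^{j-1}h_j$ is a fixed linear combination of $g_1,\dots,g_{j-1}$, with squared norm $1-r^{2j-2}$. For a small $\gamma>0$, set
\[
\tau=\sqrt{\frac{1-r}{1+r}},\qquad \beta=\sqrt{\frac{2r}{1+r}-\gamma},\qquad
v_j=\tau g_j+\beta u_j-h_j,\qquad p_j=\xd+r^{j-1}v_j .
\]
The core is $\{p_1,\dots,p_N,p_{N+1}\}$, where $p_{N+1}=\xd$. For $j\le N$, the point $p_j$ depends only on $g_1,\dots,g_j$ and $u_j$. As $\tau^2+\beta^2=1-\gamma$,
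\begin{equation}\label{eq:norm}
\|p_j\|^2=1-\gamma r^{2j-2}\quad(j\le N),\qquad\|p_{N+1}\|=1 .
\end{equation}

We have $\langle h_j,v_j\rangle=\tau\sqrt{1-r^2}-1=-r$. It follows that $\|v_j\|^2=2r-\gamma$, and that $\langle v_i,v_j\rangle=-r^{j-i}\langle h_j,v_j\rangle=r^{j-i+1}$ for $i<j$. So the Gram matrix of the $v_j$ is $r(I+K_N(r))-\gamma I$. Their Gram matrix for the form $H$ is $\nu_1\beta^2I$. Hence
\[
\Q\Big(\sum_jc_jv_j\Big)=\frac{\nu_1\beta^2}{r(1+\mathcal R(c))-\gamma}
\ \longrightarrow\ \frac{2\nu_1/(1+r)}{1+\mathcal R(c)}\qquad(\gamma\to0).
\]
The convergence is uniform in $c$ and $N$, because $\mathcal R(c)\ge0$.

For the core, an element of $\Sc_j$ has a $j$-sparse coefficient vector $c$. An element of $\T_j$ is a combination of at most $j+1$ points with coefficients summing to zero. If $\xd$ is among these points, then $c$ is $j$-sparse. Otherwise $c$ is $(j+1)$-sparse and $\sum_ic_ir^{-i}=0$. In both cases $c$ is a $j$-secant.

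By Lemma~\ref{lem}(a,b) and \eqref{eq:nu}, we can therefore fix $\gamma,\xi>0$, independent of $N$ and $d_0$, such that the core has slack $3\xi$ and $\mu+3\xi\le\nu_2\le L-3\xi$. For $\V=\R^d$ the upper inequality is immediate: \eqref{eq:nu} gives $\nu_1<L$, so $\|H\|=\max\{\nu_1,\nu_2\}<L$.

\paragraph{Step 2: the shield.}
Let $J=1+\max\{k,\ell\}$, taking $\ell=1$ if $\V=\R^d$. Fix a finite net $Z$ of the sphere of radius $3$ in $E$, fine enough that $\max_{z\in Z}\langle y,z\rangle\ge2\|y_E\|$ for all $y$. Let $E_2$ be an orthogonal sum of copies of $\R^{2J}$, one for each $z\in Z$. In the copy for $z$, take unit vectors $\omega_{z,0},\dots,\omega_{z,2J}$ forming a regular simplex. They sum to zero and have pairwise inner products $-1/(2J)$. The shield is
\[
\Sigma=\{z+R\,\omega_{z,a}:\ z\in Z,\ 0\le a\le2J\},
\]
and $\M$ is the union of $\Sigma$ and the core. The denoiser returns a nearest point. It breaks ties by a fixed ordering of $\Sigma$, followed by $p_1,\dots,p_{N+1}$.

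We check the slack of $\M$. Let $v\neq0$ belong to $\T_k$, or to $\V$ in the restricted cases. If $v$ involves no shield point, Step 1 applies. Otherwise
\[
v=v_{\rm core}+\sum_ac_a(z_a+R\omega_a-\xd),
\]
with at most $J$ distinct shield points and $c\ne0$. Here $v_{\rm core}$ belongs to $\Sc_k$ of the core in the first case, and to $\Sc_\ell$ of the core in the second. Put $v'=v_{\rm core}+R\sum_ac_a\omega_a$. Its two parts lie in $E$ and $E_2$, so $\Q(v')$ obeys the required inequality with slack $3\xi$.

By Gershgorin's theorem $\|\sum_ac_a\omega_a\|^2\ge\|c\|^2/2$. Thus
\[
\|v-v'\|\le4\sqrt J\,\|c\|\le\frac{4\sqrt{2J}}R\|v'\| .
\]
By \eqref{eq:pert}, we can fix $R$, independent of $N$ and $d_0$, such that $\M$ has slack $2\xi$.

Each simplex contains a vector whose inner product with a given $y$ is nonnegative. So
\begin{equation}\label{eq:shield}
\max_{x\in\Sigma}\langle y,x\rangle\ge2\|y_E\|,\qquad |\langle y,p_i\rangle|\le\|y_E\|\quad\text{for all }i .
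\end{equation}

\paragraph{Step 3: what one call reveals.}
Let $\M_j=\Sigma\cup\{p_1,\dots,p_j\}$, and let $\Pi_j$ be the orthogonal projector onto the span of all $g_i$ and $u_i$ with $i\ge j$. Put $R_1=(9+R^2)/2$ and $\Delta=\gamma(1-r^2)r^{2N-2}$. We claim that, for $j\le N$,
\begin{equation}\label{eq:hide}
P_\M(y)=P_{\M_j}(y)\qquad\text{if }\ \|y_E\|>R_1\ \text{ or }\ \|\Pi_jy\|<\Delta/4 .
\end{equation}
In the first case, \eqref{eq:shield} gives a shield point $x$ such that, for all $i$,
\[
\|y-x\|^2-\|y\|^2\le9+R^2-4\|y_E\|<-2\|y_E\|\le\|y-p_i\|^2-\|y\|^2 .
\]
In the second case let $i>j$. The vector $p_i-p_j$ lies in the range of $\Pi_j$ and has norm at most $2$. By \eqref{eq:norm},
\[
\|y-p_i\|^2-\|y-p_j\|^2\ge\Delta-4\|\Pi_jy\|>0 .
\]
This proves the claim.

\paragraph{Step 4: coupling.}
Condition on the random seed of the algorithm. We may assume that it makes exactly $N$ calls. Consider a \emph{truncated run}, in which the $j$-th query $y_j$ is answered by $P_{\M_j}(y_j)$. In this run $y_j$ is determined by $\mathcal F_{j-1}=\sigma(g_i,u_i:i<j)$.

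Given $\mathcal F_{j-1}$, the remaining $g_i$ form a uniformly random orthonormal family of at most $N+1$ vectors, in a space of dimension at least $d_0-N$. The same holds for the $u_i$. Hence every $\mathcal F_{j-1}$-measurable $y$ satisfies
\begin{equation}\label{eq:rand}
\E\big[\|\Pi_jy\|^2\,\big|\,\mathcal F_{j-1}\big]\le\frac{N+1}{d_0-N}\|y_E\|^2\qquad(j\le N+1).
\end{equation}
By Markov's inequality, the probability that some $y_j$ fails both conditions in \eqref{eq:hide} is at most
\[
\frac{16N(N+1)R_1^2}{\Delta^2(d_0-N)} .
\]
Outside this event, induction on $j$ shows that the true and truncated runs coincide.

Let $\hat x$ be the output of the truncated run. The vector $\hat x-(\xd-r^Ng_{N+1})$ is $\mathcal F_N$-measurable, so it is a multiple of an $\mathcal F_N$-measurable unit vector $y$. Therefore
\[
\|\hat x-\xd\|\ge\operatorname{dist}(r^Ng_{N+1},\R y)=r^N\sqrt{1-\|\Pi_{N+1}y\|^2}.
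\]
By \eqref{eq:rand}, $\|\Pi_{N+1}y\|\to0$ in probability as $d_0\to\infty$. All these estimates are uniform over algorithms and seeds. Choose $r$ with $r^N>(1-\zeta)\rho^N$, and then take $d_0$ large. \qed

\subsection{Proof of Theorem \ref{thm:exact}}

Here $F(r)=1+r$, so $\rho=\min\{1,\kappa-1\}$, and Theorem~\ref{thm:lower} gives the lower bound. For $\kappa\ge2$ it is attained by returning $\xin$.

Let $\kappa<2$ and $B=I-H/L$. Then $0\preceq B\preceq I$. Write $\|v\|_B^2=v^TBv$. In \eqref{eq:over}, put $e_j=x_j-\xd$ and $s_j=y_j-\xd$. The $j$-th denoiser input is $\xd+Bs_{j-1}$. By A.3 and \eqref{eq:proj},
\[
\|e_j\|_B^2\le(1-1/\kappa)\|e_j\|^2\le2(1-1/\kappa)\,e_j^TBs_{j-1}.
\]
Since $s_j=\kappa e_j-(\kappa-1)s_{j-1}$,
\[
\|s_j\|_B^2=\kappa^2\|e_j\|_B^2-2\kappa(\kappa-1)e_j^TBs_{j-1}+(\kappa-1)^2\|s_{j-1}\|_B^2\le(\kappa-1)^2\|s_{j-1}\|_B^2 .
\]
The output has error $\|Bs_N\|\le\|s_N\|_B\le(\kappa-1)^N\|s_0\|$. \qed

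\subsection{Proof of Theorem \ref{thm:rip}}

For a union of subspaces, every element of $\T_{t-1}$ is a sum of $t$ points of $\M$. So \eqref{eq:rip} implies A.3. Theorem~\ref{thm:upper}, or the trivial bound $1$ when $\rho=1$, gives $\limsup_N(\mathcal E_N^{\rm RIP})^{1/N}\le\rho$.

For the converse, fix $0<r<\rho$ and take the model $\M$ from the proof of Theorem~\ref{thm:lower}. It has slack $2\xi$, and its points have norm at most $R+3$. Choose $\vartheta>0$ with
\[
\vartheta(R+3)\le\min\{1/2,\ \xi/(4\|H\|)\}.
\]
This choice does not depend on $N$ or $d_0$. Define
\[
\iota(x)=(1,\vartheta x),\qquad \M'=\bigcup_{x\in\M}\R\,\iota(x),\qquad H'=\nu_2\oplus H .
\]
The ground truth is $\iota(\xd)/\sqrt{1+\vartheta^2}$ and the initial point is $0$. The data do not depend on the random draw, because $H\xd=0$.

A sum of $t$ points of $\M'$ has the form $(s,\,v+s\vartheta x_0)$, with $s\in\R$, $v\in\T_{t-1}$ and $x_0\in\M$. The vector $(s,v)$ satisfies both eigenvalue bounds with slack $2\xi$. Its distance from the sum is at most $\vartheta(R+3)\|(s,v)\|$. So \eqref{eq:pert} proves \eqref{eq:rip}.

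The projection of a query $(y^0,y)$ onto $\M'$ selects the line with the largest score
\[
S(x)=|y^0+\vartheta\langle y,x\rangle|\,/\,\|\iota(x)\| ,
\]
with ties broken as before. The selected line does not change when the query is multiplied by a nonzero scalar, so assume $y^0\ge0$. We have $1\le\|\iota(x)\|\le\frac32$ on $\M$. By \eqref{eq:shield}, some shield point scores at least $\frac23(y^0+2\vartheta\|y_E\|)$, while every core point scores at most $y^0+\vartheta\|y_E\|$. So a shield line is selected if $\vartheta\|y_E\|>y^0$, and also if $y^0=\|y_E\|=0$.

In the remaining case, rescale so that $y^0=1$ and $\|y_E\|\le1/\vartheta$. The best score $S^*$ on $\M_j$ is then at least $\frac23$. By \eqref{eq:norm}, there is $\Delta'>0$, independent of $d_0$, with $\|\iota(p_j)\|\le(1-\Delta')\|\iota(p_i)\|$ for all $i>j$. For such $i$,
\[
S(p_i)\le(1-\Delta')S(p_j)+2\vartheta\|\Pi_jy\|<S^*\qquad\text{whenever }\ \|\Pi_jy\|<\Delta'/(3\vartheta).
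\]
This replaces \eqref{eq:hide}, and Step 4 applies to the rescaled queries. The coefficient of $g_{N+1}$ in the ground truth is now $\vartheta r^N/\sqrt{1+\vartheta^2}$. Letting $d_0\to\infty$ gives $\mathcal E_N^{\rm RIP}\ge\vartheta r^N/2$ for every $N$. Take $N$-th roots, let $N\to\infty$, and then let $r\uparrow\rho$. \qed

\end{document}
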